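# LEARNING STACKELBERG EQUILIBRIA FROM PREFERENCES: EACH CONSTRAINED FOLLOWER VARIABLE COSTS HALF A DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader can learn a Stackelberg equilibrium by measuring several objectives and receiving preferences between consecutive outcomes. Existing guarantees require the equilibrium values of the objectives to lie in a known reproducing kernel Hilbert space. Follower constraints can violate this requirement even in quadratic games. We assume smoothness only of the game itself and determine the minimax regret up to logarithmic factors. Suppose the leader has $p$ instruments and the followers control $n\ge2$ variables in total, over arbitrary compact convex action sets. The regret is then $\tilde\Theta(\sqrt T+T^{1-1/a}+\eta T)$, where $a=\frac12(p+\min\{n-1,p\})$ and $\eta$ is the followers' equilibrium error. Thus every follower variable after the first adds one half to the effective dimension $a$, until the problem is as hard as Lipschitz optimization. We also obtain the minimax rates for scalar feedback and for preferences alone. The upper bound rests on a geometric property of linearized games: a minimum can hide in a narrow pit only if the nearby policies of comparable cost lie in a thin slab. The lower bound uses polynomial potential games, so additional smoothness does not help.

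## 1 INTRODUCTION

A regulator who sets taxes and subsidies rarely knows the utilities of the firms it regulates. It sees a few aggregates, such as emissions and prices, and may be unable to say how they should be weighted. Anonymous (2026) model this as a Stackelberg game in which the leader observes a vector of objectives at an approximate follower equilibrium, together with a preference between the last two outcomes. Extending the scalar-feedback analysis of Maddux et al. (2025), they prove regret $\tilde O(m\sqrt{\gamma_TT})$ for $m$ objectives and information gain $\gamma_T$. For the squared-exponential kernel this is $\tilde O(\sqrt T)$.

Both works assume that the cost or objectives, *composed with the unknown equilibrium map*, lie in a known reproducing kernel Hilbert space (RKHS). Kernel methods that use preferences alone need the same assumption (Kayal et al., 2025). However, the equilibrium map can have a kink whenever a follower reaches a constraint. What Anonymous (2026, Appendix B) derive from the game is Lipschitz continuity, and membership in an RKHS whose kernel depends on the unknown map.

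Zeroth-order methods for black-box followers aim at stationary points, and recent ones allow nonsmooth responses (Maheshwari et al., 2024; Masiha et al., 2026; Fischer & Paccagnan, 2026; Jiang & Bolognani, 2026). For global optimality, the best general guarantee we know of treats the cost as an arbitrary Lipschitz function (Kleinberg et al., 2008; Munos, 2011). This takes $\epsilon^{-p}$ evaluations in dimension $p$, compared with $\epsilon^{-p/2}$ for functions with Lipschitz gradients (Nemirovski & Yudin, 1983). Neither exponent involves the followers, which leads to our question:

*If only the game is smooth, how fast can the leader learn, and how does the answer depend on the number of follower decisions hidden behind the objectives?*

Our contributions are as follows.

- In Section 3, we give a search procedure that finds an $\epsilon$-optimal action with $\tilde O(\epsilon^{-a})$ evaluations, where $a=\frac12(p+\min\{n-1,p\})$. This improves on the Lipschitz exponent whenever $n\le p$. The action sets may be unknown and need not be polyhedral, so the cost need not be piecewise smooth.
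- Theorem 3.4 gives upper and lower regret bounds that match up to logarithms under three kinds of feedback, with inexact followers. With objectives and preferences, and sufficiently accurate followers, regret $\tilde O(\sqrt T)$ is attainable exactly when $p\le2$ or $(p,n)=(3,2)$.
- In Section 4, we show that the carbon-tax study of Anonymous (2026) violates the RKHS assumption for the kernel used there. Smooth games of its dimensions have minimax regret $\tilde\Theta(T^{2/3})$.

Several tools are borrowed. The linearization of variational inequalities and their ray structure come from Robinson (1980; 1992). Searching the boundaries of nested boxes is classical in local optimization (Llewellyn et al., 1989; Vavasis, 1993). Wang et al. (2023) simulate cost queries by requesting preferences only when uncertain. Hempel et al. (2015) realize piecewise affine functions through parametric programs, and Dong et al. (2021) hide optima behind rectifiers. To our knowledge, the slab lemma, the search built on it, and the exponent $a$ are new.

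**Notation:** Norms are Euclidean unless marked otherwise, and $\|u\|_V^2=u^\top Vu$. A dyadic number is $2^{-j}$ for an integer $j\ge0$. A dyadic cube of side $h$ is a closed axis-parallel cube, possibly of dimension below $p$, with vertices in $h\mathbb Z^p$. Boundaries and interiors are relative to the affine hull. $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Unspecified constants depend only on the parameters $p,n,m,\alpha,H,S$ introduced below.

## 2 PROBLEM SETUP

The leader chooses $\pi\in\Pi=[0,1]^p$. Each of $N$ followers chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^d$ with nonempty interior. Let $\mathcal X=\prod_i\mathcal X_i$, and assume $n=Nd\ge2$, which holds whenever there are at least two followers. The utility $U_i(x;\pi)$ is concave in $x_i$, and $v=(-\nabla_{x_i}U_i)_{i=1}^N$ is the pseudogradient.

**Assumption 2.1 (Strong monotonicity).** For some $\alpha>0$, we have $\langle v(x;\pi)-v(x';\pi),x-x'\rangle\ge\alpha\|x-x'\|^2$ for all $x,x'\in\mathcal X$ and $\pi\in\Pi$.

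The Nash equilibrium $x^\star(\pi)$ is then the unique $x\in\mathcal X$ with $\langle v(x;\pi),x'-x\rangle\ge0$ for all $x'\in\mathcal X$.

The leader's cost is $J(\pi,x)=\langle\theta^\star,\varphi(\pi,x)\rangle$, where $\varphi$ takes values in $\mathbb R^m$ and $\|\theta^\star\|\le S$. Write $f(\pi)=\varphi(\pi,x^\star(\pi))$ and $J(\pi)=\langle\theta^\star,f(\pi)\rangle$. Let $\pi^\star$ minimize $J(\cdot)$, with value $J^\star$.

In round $t$, the leader announces $\pi^t$ and the followers return $x^t\in\mathcal X$, with error $e_t=\|x^t-x^\star(\pi^t)\|$.

**Assumption 2.2 (Lower-level approximation).** Conditionally on the past and on $\pi^t$, we have $\mathbb E[e_t^2]\le\eta^2$, where $\eta\in[0,1]$.

In Anonymous (2026), $K$ inner iterations give $\eta^2=O(K^{-c})$.

### 2.1 Information structure and regularity

The next assumption replaces RKHS regularity of $f$.

**Assumption 2.3 (Smooth game).** The maps $v$ and $\varphi$ are continuously differentiable in $(\pi,x)$. The norms of $\varphi$, $D\varphi$ and $Dv$ are at most $H$, and $D\varphi$ and $Dv$ are $H$-Lipschitz.

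Let $\tilde f^t=\varphi(\pi^t,x^t)$ and $\mathrm s(z)=1/(1+e^{-z})$. For $t\ge2$, the preference $y^t\in\{0,1\}$ has mean $\mathrm s(\langle\theta^\star,\tilde f^{t-1}-\tilde f^t\rangle)$, conditionally on everything preceding it. Define

$$k=\min\{n-1,p\},\qquad a=\frac{p+k}{2}.$$

We consider three feedback models and attach an exponent $\chi$ to each. None of them reveals $x^t$.

| Model | Leader observes | $\chi$ |
|---|---|---|
| (S), as in Maddux et al. (2025) | $J(\pi^t,x^t)$ | $a$ |
| (V), as in Anonymous (2026) | $\tilde f^t$ and $y^t$ | $\max\{a,2\}$ |
| (P), preferences only | $y^t$ | $a+2$ |

### 2.2 Learning objective

The regret is $R^T=\sum_{t=1}^TJ(\pi^t,x^t)-TJ^\star$. The minimax regret is $\mathcal R^T=\inf\sup\mathbb E[R^T]$. The infimum is over randomized leaders that know $T$, $\eta$ and the parameters $p,n,m,\alpha,H,S$. The supremum is over all action sets, utilities, objectives, weights and responses satisfying the assumptions.

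## 3 LEARNING STACKELBERG EQUILIBRIA

Set $L=SH(1+H/\alpha)\sqrt p$ and $C_1=(1+H/\alpha)^2\sqrt p$. Appendix A.1 shows that

$$\operatorname{gap}(\pi)=(J(\pi)-J^\star)/L$$

is $1$-Lipschitz in $\|\cdot\|_\infty$. In particular, it takes values in $[0,1]$.

The search uses a routine $\operatorname{Compare}(\pi,b,\lambda)$. Its answer is *correct* if it is within $\lambda$ of $\operatorname{gap}(\pi)-\operatorname{gap}(b)$. Appendix B implements the routine in each feedback model.

The leader works in phases. A phase has a dyadic resolution $\varepsilon$ and an incumbent $b$ on the grid $\Pi\cap\varepsilon\mathbb Z^p$, with $\operatorname{gap}(b)\le16\varepsilon$. Let $[\pi]_\lambda$ denote $\pi$ rounded down coordinatewise to $\lambda\mathbb Z^p$. A phase uses two operations.

- To **probe** a grid point $\pi$, go through $\lambda=1,\frac12,\dots,\varepsilon$ and obtain $\operatorname{Compare}([\pi]_\lambda,b,\lambda)$. Stop as soon as an answer exceeds $3\lambda$. The *score* $\operatorname{sc}(\pi)$ is the last $\lambda$ used. Answers are stored, so no call is repeated within a phase.
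- To **scan** a dyadic cube, probe all grid points on its boundary. The score of the cube is the smallest of their scores.

> **Algorithm 1: One phase of boundary search**
>
> **Input:** resolution $\varepsilon$ and incumbent $b$. Let $\rho$ be the largest dyadic number with $C_1\rho^2\le\varepsilon$. Call the $p$-dimensional dyadic cubes of side $\rho$ in $\Pi$ *cells*.
>
> 1. If $n>p$ or $\rho<4\varepsilon$, probe the whole grid and go to step 4.
> 2. Probe $b$. Scan every $n$-dimensional face $G$ of every cell.
> 3. For each such $G$ and each dyadic $w\in[\varepsilon,\rho/4]$, consider every $n$-dimensional dyadic cube $W\subset G$ of side $w$ at distance exactly $w$ from $\partial G$. Start with the list $\{W\}$. For $h=w,w/2,\dots,\varepsilon$:
>    - scan the listed cubes, which have side $h$;
>    - keep the $1000n^2(w/h)^{n-1}$ cubes of lowest score, or all of them if there are fewer;
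>    - form the next list from the $2^n$ dyadic children of each kept cube.
> 4. Among the probed points of score $\varepsilon$, return one whose last answer is smallest.

The leader starts from $b=0$ and runs the phases $\varepsilon=\frac1{16},\frac1{32},\dots$ as long as

$$\varepsilon\ge\varepsilon_0:=\max\{T^{-1/\chi},C_2\eta\},$$

where $C_2$ is a sufficiently large constant. Each output becomes the next incumbent. The last incumbent is played in any remaining rounds.

### 3.1 Regret analysis

The analysis rests on three lemmas, proved in Appendix A. The first linearizes the game on a cell while leaving its constraints unchanged.

**Lemma 3.1 (Local model).** *Let $Q$ be a cell containing $\pi^\star$. There are a continuous $\psi:\mathbb R^p\to\mathbb R$ and a point $z\in Q$ such that $\psi(z)=0$ and, on $Q$, both $\psi\ge0$ and $|\psi-\operatorname{gap}|\le2\varepsilon$. Either $z$ lies on a face of $Q$ of dimension at most $n-1$, or $z$ is interior to an $n$-dimensional face $G$.*

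*In the second case, there are a convex set $Z\subset\operatorname{aff}G$ containing $z$ and a vector $g$ parallel to $G$ such that:*

1. *$\psi$ is affine on $Z$.*
2. *Every $y\in\operatorname{aff}G$ has a foot $r\in Z$ satisfying $\psi(r+t(y-r))=\psi(r)+t\langle g,y-r\rangle$ for all $t\ge0$.*
3. *Some unit vector $u$ parallel to $G$ satisfies $\psi(z+tu)=t\langle g,u\rangle$ for all $t\ge0$.*

Probing the $n$-dimensional faces exhaustively would give the exponent $(p+n)/2$. To do better, the leader must find $z$ even when it sits in a small pit that no boundary scanned so far crosses. The next lemma shows that few other cubes can then look as promising as the one containing the pit.

**Lemma 3.2 (Slab lemma).** *In the second case of Lemma 3.1, let $z\in D\subset W\subset G$, where $D$ and $W$ are $n$-dimensional dyadic cubes of sides $h$ and $w$. Suppose that $W$ is at distance at least $w$ from $\partial G$ and that $\psi\ge\mu>0$ on $\partial D$. Then $g\ne0$, and for every $A\ge1$,*

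$$\{y\in W:\psi(y)\le A\mu\}\subset\{y:|\langle g/\|g\|,y-z\rangle|\le8nAh\}.$$

*The set on the left meets at most $18n^{3/2}A(w/h)^{n-1}$ of the $n$-dimensional dyadic cubes of side $h$ in $W$.*

**Lemma 3.3 (One phase).** *Suppose that $\operatorname{gap}(b)\le16\varepsilon$ and all answers are correct. Then:*

1. *Every call $\operatorname{Compare}(\pi,b,\lambda)$ has $\operatorname{gap}(\pi)\le26\lambda$.*
2. *The number of calls at accuracy $\lambda$ is $O\big(\varepsilon^{-a}(\varepsilon/\lambda)^k\log^2(1/\varepsilon)\big)$.*
3. *The output has gap at most $8\varepsilon$.*

We can now state the main result.

**Theorem 3.4 (Minimax regret).** *Under Assumptions 2.1–2.3, in each feedback model, the leader above attains*

$$\mathbb E[R^T]=\tilde O\big(T^{1-1/\chi}+\eta T\big).$$

*Conversely, if $\alpha\le\frac12$, $S\ge1$, and $H$ exceeds a constant depending on $n$ and $p$, then $\mathcal R^T=\Omega(T^{1-1/\chi}+\eta T)$. In model (V), this gives*

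$$\mathcal R^T=\tilde\Theta\Big(\underbrace{\sqrt T}_{\text{trade-off}}+\underbrace{T^{\,1-2/(p+\min\{n-1,p\})}}_{\text{constrained followers}}+\underbrace{\eta T}_{\text{inexact responses}}\Big).$$

*The lower bound holds for potential games with polynomial utilities of degree at most three, known box constraints, and known linear objectives. When $n>p$, degree two suffices.*

Appendices B and C prove the two directions. They also determine the number of rounds needed to identify a good action.

**Corollary 3.5 (Finding an $\epsilon$-Stackelberg equilibrium).** *With suitable $T=\tilde O(\epsilon^{-\chi})$ and $\eta\le\epsilon/\operatorname{polylog}(1/\epsilon)$, a uniformly random round $t$ satisfies*

$$J(\pi^t)\le J^\star+\epsilon,\qquad J(\pi^t,x^t)\le J^\star+\epsilon,\qquad e_t\le\epsilon$$

*with probability at least $9/10$. If the utilities are $L_U$-Lipschitz in $x$, then $x^t$ is also a $2L_U\epsilon$-Nash equilibrium. Under the conditions of the lower bound, returning an $\epsilon$-optimal action with probability $9/10$ requires $\Omega(\epsilon^{-\chi})$ rounds, even if $\eta=0$.*

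Followers who never reach the boundary of their action sets need not be counted in $n$ (Remark A.1).

## 4 CASE STUDY: CARBON-TAX INCENTIVE DESIGN

Consider the Cournot market of Anonymous (2026), with the parameters in their Tables 1 and 2. Set both taxes to zero and vary the subsidy $s$.

For small $s$, the price is $P=87.5$, outputs are $q_i=(P-c_i)/6$, and domestic firms abate $s/\kappa_i$. Total emissions therefore have slope

$$-\left(\tfrac1{12}+\tfrac19+\tfrac16\right)\approx-0.361.$$

The third domestic firm is the first to reach its abatement limit $0.55q_3$, at $s=8.525$. Just beyond this point, its first-order condition is

$$P-72-6q_3+0.55(s-3.3q_3)=0.$$

The other four firms still satisfy $q_i=(P-c_i)/6$, and $P=220-6\sum_iq_i$. Differentiating in $s$ gives $q_3'=0.55/9.015$ and $q_i'=-q_3'/5$. The multiplier $s-3.3q_3$ increases from zero, so this is the equilibrium branch. The other firms' emission intensities sum to $3.6$, and the slope of total emissions becomes

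$$-\left(\tfrac1{12}+\tfrac19\right)-\tfrac{3.6}{5}q_3'\approx-0.238.$$

The emissions objective is thus not differentiable on the policy domain, so it lies in no squared-exponential RKHS. After rescaling that domain, the game does satisfy Assumptions 2.1 and 2.3, with $p=3$ and $n=10$.

For three instruments and exact followers, Theorem 3.4 gives the following rates in model (V).

| Follower variables | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Minimax regret, up to logarithms | $T^{1/2}$ | $T^{3/5}$ | $T^{2/3}$ |

These are worst-case rates. A particular calibration may be much easier.

## 5 CONCLUSION

When smoothness is imposed on the followers' game, the difficulty of Stackelberg learning depends on the number of follower variables. Each one after the first adds half a dimension until the Lipschitz exponent is reached. Boxes are already the hardest convex action sets, and unknown weights add only $\tilde O(\sqrt T)$ regret when the objectives are measured.

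Our results concern exponents at fixed dimensions. The constants are exponential in $p$ and, under preference feedback, in $SH$. We have not evaluated the algorithm numerically. The rates for particular curved action sets, and for narrower families such as Cournot markets, remain open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Learning Stackelberg equilibria from preferences over unknown multi-objective trade-offs. Submitted to ICLR 2027, 2026.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

M. Fischer and D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.

A. Hempel, P. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 2015.

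Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

A. Kayal, S. Vakili, L. Toni, D. Shiu, and A. Bernacchia. Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*, 2025.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024.

D. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 1989.

A. Maddux, M. Maljkovic, N. Geroliminis, and M. Kamgarpour. No-regret learning in Stackelberg games with an application to electric ride-hailing. *CDC*, 2025.

C. Maheshwari, J. Cheng, S. Sastry, L. Ratliff, and E. Mazumdar. Follower agnostic learning in Stackelberg games. *CDC*, 2024.

S. Masiha, S. Elahi, N. Kiyavash, and P. Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277, 2026.

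R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 1980.

S. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

A. Schlaginhaufen, R. Ouhamma, and M. Kamgarpour. Efficient preference-based reinforcement learning: Randomized exploration meets experimental design. arXiv:2506.09508, 2025.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. *NeurIPS*, 2023.

## A AUXILIARY RESULTS

### A.1 Proof of Lemma 3.1

**Sensitivity.** Suppose $x$ and $x'$ solve the variational inequalities of maps $F$ and $F'$ on the same convex set, and $F'$ is $\alpha$-strongly monotone. Then

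$$\alpha\|x-x'\|^2\le\langle F'(x)-F'(x'),x-x'\rangle\le\langle F'(x)-F(x),x-x'\rangle,$$

and hence

$$\|x-x'\|\le\|F'(x)-F(x)\|/\alpha.\tag{1}$$

It follows that $x^\star$ is $(H/\alpha)$-Lipschitz and that $J$ is $L$-Lipschitz in $\|\cdot\|_\infty$.

**Linearization.** Fix $\pi_0\in Q$ and let $x_0=x^\star(\pi_0)$. Write the first-order Taylor expansion of $v$ as

$$\bar v(x;\pi)=v(x_0;\pi_0)+M(x-x_0)+B(\pi-\pi_0).$$

Strong monotonicity gives $\langle D_xv\,u,u\rangle\ge\alpha\|u\|^2$ in the interior of $\mathcal X$, and by continuity on all of $\mathcal X$. So $M$ is invertible and $\bar v(\cdot;\pi)$ is $\alpha$-strongly monotone. Its variational inequality on $\mathcal X$ has a unique solution $\bar x(\pi)$ for every $\pi\in\mathbb R^p$, and $\bar x$ is Lipschitz by (1).

For $\pi\in Q$, the distance from $(\pi,x^\star(\pi))$ to $(\pi_0,x_0)$ is at most $\delta=(1+H/\alpha)\sqrt p\,\rho$. By (1), $\|x^\star(\pi)-\bar x(\pi)\|\le H\delta^2/(2\alpha)$.

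Let $(g_0,g_1)$ be the gradient of $J(\pi,x)/L$ at $(\pi_0,x_0)$, and define

$$\Psi(\pi)=\operatorname{gap}(\pi_0)+\langle g_0,\pi-\pi_0\rangle+\langle g_1,\bar x(\pi)-x_0\rangle.\tag{2}$$

On $Q$, Taylor's theorem gives

$$|\Psi-\operatorname{gap}|\le\frac{SH(1+H/\alpha)\delta^2}{2L}\le C_1\rho^2\le\varepsilon.$$

Since $\pi^\star\in Q$, we have $|\min_Q\Psi|\le\varepsilon$. Thus $\psi=\Psi-\min_Q\Psi$ is nonnegative on $Q$ and within $2\varepsilon$ of the gap there.

**The minimal face.** Let $G$ be a face of $Q$ of smallest dimension that contains a zero $z$ of $\psi$. If $\dim G\le n-1$, we are done. Otherwise, note that $\partial G$ contains no zero, so $z$ is interior to $G$.

Let $E$ be the space of directions parallel to $G$. If $Bu=0$ for some nonzero $u\in E$, then $\bar x$ is constant on $z+\mathbb Ru$. Hence $\psi$ is affine on this line and has a local minimum at $z$. It therefore vanishes on the whole line, which meets $\partial G$, a contradiction. So $B$ is injective on $E$. It follows that $\dim G=n$ and that $B:E\to\mathbb R^n$ is bijective. Let $g$ be the orthogonal projection of $g_0$ onto $E$.

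**Properties 1 and 2.** For $x\in\mathbb R^n$, let $Y(x)$ be the unique point of $\operatorname{aff}G$ with $\bar v(x;Y(x))=0$. The map $Y$ is an affine bijection. Put $Z=Y(\mathcal X)$. On $Z$ we have $\bar x=Y^{-1}$, which proves property 1.

For $y\in\operatorname{aff}G$, let $r=Y(\bar x(y))$. Then

$$\bar v\big(\bar x(y);r+t(y-r)\big)=t\,\bar v(\bar x(y);y).$$

Therefore $\bar x(r+t(y-r))=\bar x(y)$ for all $t\ge0$. Together with (2), this proves property 2.

**Property 3.** Suppose $z\notin Z$. Then $z$ is interior to the ray from its foot, and $\psi$ is affine on this ray with a local minimum at $z$. So $\psi$ vanishes on the ray, which meets $\partial G$. This contradiction shows that $z\in Z$.

If $z$ is interior to $Z$, then $\psi$ vanishes on $Z$. The convex set $Z$ then avoids $\partial G$ and lies in the interior of $G$. In this case, replace $z$ by a point of $\partial Z$.

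We now have $\bar x(z)\in\partial\mathcal X$. Choose a nonzero outer normal $\xi$ to $\mathcal X$ at this point, scaled so that the solution $u\in E$ of $Bu=-\xi$ has unit length. Since $\bar v(\bar x(z);z+tu)=-t\xi$, we have $\bar x(z+tu)=\bar x(z)$ for $t\ge0$. Property 3 follows from (2). ∎

**Remark A.1 (Constraints that never bind).** Suppose $\mathcal X=\mathcal X'\times\mathcal X''$ and the second component of $x^\star(\pi)$ is always interior to $\mathcal X''$. The corresponding components of $v$ vanish at equilibrium. We may therefore define $\bar x$ without the constraint $\mathcal X''$, and (1) still applies. Eliminating the free variables from the linearized game replaces $M$ by a Schur complement, which is again $\alpha$-strongly monotone, and preserves the form (2). Lemma 3.1 and the upper bounds then hold with $n$ replaced by $\dim\mathcal X'$, provided this number is known and at least two.

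### A.2 Proof of Lemma 3.2

Let $\sigma=\mu/(\sqrt n\,h)$. A segment that starts at $z$ and leaves $D$ meets $\partial D$ within distance $\sqrt n\,h$. If $\psi$ is affine on that segment, its slope is at least $\sigma$.

Applied to the ray of property 3, this gives $\|g\|\ge\sigma$. Applied to segments in $Z$, it gives

$$\sigma\|r-z\|\le\max\{\mu,\psi(r)\}\qquad\text{for all }r\in Z,\tag{3}$$

where the first term covers $r\in D$. Also, $\psi\ge0$ on $Z$, because it is affine there and has a local minimum at $z$.

If $w<2\sqrt nAh$, then $\operatorname{diam}W\le2nAh$ and the inclusion is immediate. We may thus assume $w\ge2\sqrt nAh$, that is, $A\mu/w\le\sigma/2$.

Take $y\in W$ with $\psi(y)\le A\mu$, and let $r$ be its foot. If $y\ne r$, the ray from $r$ through $y$ stays in $G$ for a further distance $w$ beyond $y$. Since $\psi\ge0$ on $G$, the slope of $\psi$ along this ray is at least $-A\mu/w$. Consequently, whether or not $y=r$,

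$$\psi(r)\le A\mu\Big(1+\frac{\|y-r\|}{w}\Big)\le2\sqrt nA\mu+\frac\sigma2\|r-z\|,\tag{4}$$

where we used $\|y-z\|\le\sqrt n\,w$.

The right side of (4) is at least $\mu$. Combining (3) and (4) therefore gives

$$\|r-z\|\le\frac{4\sqrt nA\mu}{\sigma}=4nAh,\qquad\psi(r)\le4\sqrt nA\mu.$$

Both $\psi(y)$ and $\psi(r)$ now lie in $[0,4\sqrt nA\mu]$. By property 2,

$$\frac{|\langle g,y-r\rangle|}{\|g\|}=\frac{|\psi(y)-\psi(r)|}{\|g\|}\le4nAh.$$

Adding the bound on $\|r-z\|$ proves the inclusion.

For the count, choose a coordinate $i$ with $|g_i|\ge\|g\|/\sqrt n$. The cubes of side $h$ in $W$ form $(w/h)^{n-1}$ columns in direction $i$. A cube meeting the slab has its center within $(8nA+\sqrt n/2)h$ of the central hyperplane. Along a column, the signed distance of the center changes by at least $h/\sqrt n$ per cube. Each column therefore contributes at most $16n^{3/2}A+n+1\le18n^{3/2}A$ cubes. ∎

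### A.3 Proof of Lemma 3.3

**Part 1.** Suppose a probe of $\pi$ reaches level $\lambda<1$. Its answer at level $2\lambda$ was at most $6\lambda$, so

$$\operatorname{gap}([\pi]_{2\lambda})\le\operatorname{gap}(b)+8\lambda\le24\lambda.$$

Both $\pi$ and $[\pi]_\lambda$ are within $2\lambda$ of $[\pi]_{2\lambda}$ in $\|\cdot\|_\infty$, so both have gap at most $26\lambda$. At $\lambda=1$ this is trivial, and part 1 follows.

If $\operatorname{sc}(\pi)=\lambda>\varepsilon$, then the last answer exceeded $3\lambda$, and so

$$\operatorname{gap}(\pi)>\operatorname{gap}(b)+\lambda.\tag{5}$$

Together, these observations show that

$$\operatorname{sc}(\pi)\le\max\{\varepsilon,\operatorname{gap}(\pi)\}\le26\operatorname{sc}(\pi).\tag{6}$$

**Part 2.** The number of calls at level $\lambda$ is at most the number of distinct roundings $[\pi]_\lambda$ of probed points. Since $\rho=\Theta(\sqrt\varepsilon)$, it suffices to bound this number by

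$$O\big(\rho^{-p}(\rho/\lambda)^k\log^2(1/\varepsilon)\big).$$

The trivial bound $(2/\lambda)^p$ suffices if $k=p$ or $\lambda>\rho/4$. This covers step 1. Otherwise, $k=n-1$ and $\lambda\le\rho/4$. Fix one of the $O(\rho^{-p})$ faces $G$.

The points on $\partial G$ and in cubes $W$ of side $w<\lambda$ lie within distance $\lambda$ of $\partial G$. They have $O((\rho/\lambda)^{n-1})$ roundings in total.

Now consider a cube $W$ of side $w\ge\lambda$. At each level $h\ge\lambda$, the algorithm scans $O((w/h)^{n-1})$ cubes, and each boundary has $O((h/\lambda)^{n-1})$ roundings. A point probed at a level $h<\lambda$ lies in a previously scanned cube of side $\lambda$. It rounds to a vertex of that cube, which has already been counted. So $W$ contributes $O((w/\lambda)^{n-1}\log(1/\varepsilon))$ roundings.

There are $O((\rho/w)^{n-1})$ cubes $W$ for each of the $O(\log(1/\varepsilon))$ values of $w$. Summing proves part 2.

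**Part 3.** It suffices to show that some probed point has gap at most $6\varepsilon$. Indeed, (5) shows that $b$ has score $\varepsilon$, and that any probed point of higher score is worse than $b$. Step 4 therefore has a candidate of gap at most $6\varepsilon$, and its choice loses at most $2\varepsilon$.

If the whole grid is probed, take $[\pi^\star]_\varepsilon$. Otherwise, suppose that every probed point has gap greater than $6\varepsilon$. Every point of a scanned boundary then has gap greater than $5\varepsilon$.

Take $\psi$ and $z$ from Lemma 3.1. Since $\operatorname{gap}(z)\le2\varepsilon$,

$$z\text{ is more than }3\varepsilon\text{ from every scanned boundary, in }\|\cdot\|_\infty.\tag{7}$$

Each face of dimension at most $n-1$ lies in a boundary scanned in step 2. So $z$ is interior to an $n$-dimensional face $G$. The cubes $W$ of side $w$ cover all points of $G$ whose distance from $\partial G$ is in $[w,2w]$. By (7), one of the cubes $W$ in step 3 contains $z$.

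We claim that any listed cube $D\ni z$ in the search of $W$ is kept. Let $h$ be its side and let $\mu=\min_{\partial D}\psi$, so that $\mu>3\varepsilon$. Some grid point on $\partial D$ has gap at most $\mu+3\varepsilon\le2\mu$. By (6), the score of $D$ is at most $2\mu$.

Again by (6), any listed cube whose score is at most that of $D$ contains a point $y$ with

$$\psi(y)\le52\mu+2\varepsilon\le53\mu.$$

Lemma 3.2 with $A=53$ allows at most $954n^{3/2}(w/h)^{n-1}$ such cubes, including $D$. Hence $D$ is kept, however ties are broken.

By induction, a cube of side $\varepsilon$ containing $z$ is scanned. This contradicts (7). ∎

## B PROOF OF THE UPPER BOUNDS

Let $\bar R^T=L\sum_t\operatorname{gap}(\pi^t)$. Then $\mathbb E[R^T]\le\mathbb E[\bar R^T]+SH\eta T$, so it suffices to bound $\bar R^T$.

Each implementation below has an event of probability $1-O(1/T)$ on which all answers are correct. Since $\bar R^T\le LT$, the complement contributes $O(1)$, and we work on this event. Lemma 3.3 then applies to every phase by induction, with a phase cut short by the horizon making only a subset of its calls. It has three consequences.

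- The final incumbent has gap at most $16\varepsilon_0$. Playing it costs $O(T^{1-1/\chi}+\eta T)$.
- Within a call at accuracy $\lambda$, announcing $\pi$ and $b$ once each costs at most $42L\lambda$.
- Since $k\ge1$ and $a\ge1$, summing over all phases gives

$$\sum_{\text{calls}}\lambda=\tilde O(\varepsilon_0^{1-a}),\qquad\sum_{\text{calls}}\lambda^{-1}=\tilde O(\varepsilon_0^{-1-a}).\tag{8}$$

### B.1 Scalar feedback

Announce each of $\pi$ and $b$ for $q=\lceil16\log T\rceil$ rounds. Return the difference of the median observed costs, divided by $L$.

Each round has $e_t\le2\eta$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, this holds in a strict majority of a block of $q$ rounds, except with probability $e^{-q/8}\le T^{-2}$. A union bound covers all blocks. Each median is then within $2SH\eta$ of the equilibrium cost, so the answer is correct for $\lambda\ge C_2\eta$.

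By (8), the calls cost $\tilde O(\varepsilon_0^{1-a})=\tilde O(T^{1-1/a})$ in total.

### B.2 Objectives and preferences

We use the following confidence bound (Lee et al., 2024, Theorem 3.1, in the form of Schlaginhaufen et al., 2025, Lemma 3.1). Suppose each vector $\Delta_j$ is determined before its binary label, has norm at most $2H$, and the label has conditional mean $\mathrm s(\langle\theta^\star,\Delta_j\rangle)$. Let $\tilde\theta$ be the logistic maximum likelihood estimate over $\|\theta\|\le S$, and let $V=I+\sum_j\Delta_j\Delta_j^\top$. Then, for a known $\beta=O(\sqrt{\log T})$, with probability at least $1-1/T$,

$$\|\tilde\theta-\theta^\star\|_V\le\beta\quad\text{throughout the first }T\text{ observations}.\tag{9}$$

The leader keeps one pair $(\tilde\theta,V)$ across all calls and phases. A call has three steps.

1. Announce each of $\pi$ and $b$ for $q$ rounds. Let $u$ be the coordinatewise median of the objectives observed at $\pi$, minus that at $b$.
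2. While $\beta\|u\|_{V^{-1}}>L\lambda/2$, announce $\pi$ and then $b$. Update $(\tilde\theta,V)$ with the preference between these two rounds and their realized difference $\Delta=\tilde f^{t-1}-\tilde f^t$.
3. Return $\langle\tilde\theta,u\rangle/L$.

On the majority event of Appendix B.1, we have $\|u-f(\pi)+f(b)\|\le4\sqrt mH\eta$. By (9), the error of the answer is at most $\lambda/2+4\sqrt mSH\eta/L$. This is at most $\lambda$ when $C_2$ is large enough.

By (8), all executions of step 1 cost $\tilde O(\varepsilon_0^{1-a})$. This is $\tilde O(T^{1-1/\chi})$ because $\chi\ge a$.

Since $V\succeq I$, each pass of step 2 costs at most

$$42L\lambda\le84\beta\|u\|_{V^{-1}}\le84\beta\Big(\|\Delta\|_{V^{-1}}+4\sqrt mH\eta+H(e_{t-1}+e_t)\Big),$$

where $V$ is taken before the update. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that

$$\sum_{\text{passes}}\min\{1,\|\Delta\|_{V^{-1}}^2\}\le2m\log(1+4H^2T/m).$$

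As $\|\Delta\|_{V^{-1}}\le2H$, Cauchy–Schwarz gives $\sum\|\Delta\|_{V^{-1}}=O(\sqrt{T\log T})$. Also, $\mathbb E\sum_te_t\le\eta T$, and a final unfinished pass costs $O(1)$. All executions of step 2 therefore cost $\tilde O(\sqrt T+\eta T)$ in expectation. Since $\chi\ge2$, the claimed bound follows.

### B.3 Preferences only

Announce $\pi$ and then $b$, and repeat this $\lceil C_3\lambda^{-2}\log T\rceil$ times. Let $\hat y$ be the average preference within these pairs, clipped to $[\mathrm s(-2SH),\mathrm s(2SH)]$. Return $\mathrm s^{-1}(\hat y)/L$.

Given the history before a pair, its preference has mean within $SH\eta/2$ of $\mathrm s(J(\pi)-J(b))$. The function $\mathrm s^{-1}$ is Lipschitz on the clipping interval. For large enough $C_2$ and $C_3$, the Azuma–Hoeffding inequality therefore shows that the answer is correct except with probability $T^{-2}$. A union bound covers all calls.

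A call costs $\tilde O(1/\lambda)$. By (8), the total is $\tilde O(\varepsilon_0^{-1-a})=\tilde O(T^{1-1/(a+2)})$. This completes the upper bounds of Theorem 3.4. ∎

### B.4 The upper bound in Corollary 3.5

For a uniformly random round $t$,

$$\mathbb E\big[J(\pi^t)-J^\star+(1+SH)e_t\big]=\tilde O(T^{-1/\chi}+\eta).$$

The stated choices make this at most $\epsilon/10$. The quantity in brackets is nonnegative, so Markov's inequality gives the three inequalities. Replacing $x^\star(\pi^t)$ by $x^t$ changes the gain from any unilateral deviation by at most $2L_Ue_t$. ∎

## C PROOF OF THE LOWER BOUNDS

Throughout, $\mathcal X=[0,1]^n$ and $\varphi(\pi,x)=(-x_n,0,\dots,0)$. Subscripts on $x$ now denote scalar coordinates. Every follower has utility $-\Phi$ for a potential $\Phi$ that is $\frac12$-strongly convex in $x$, so $x^\star(\pi)$ minimizes $\Phi(\cdot;\pi)$.

We prove the following claim for exact followers.

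> For any leader that outputs $\hat\pi$ after $T$ rounds, some instance has $J(\hat\pi)-J^\star=\Omega(T^{-1/\chi})$ with probability at least $1/4$.

The claim gives the lower bound in Corollary 3.5. Taking $\hat\pi$ to be the action of a uniformly random round gives $\mathcal R^T=\Omega(T^{1-1/\chi})$.

### C.1 A hidden entrant

Let $\theta^\star=(1,0,\dots,0)$ and $\gamma=1/(2\sqrt k)$. For a center $\omega\in\Pi$ and a height $\zeta\in[0,1]$, put $u=\pi-\omega$ and

$$\Phi(x;\pi)=\frac12\|x\|^2-\sum_{i=1}^ku_ix_i+x_n\Big(\gamma\sum_{i=1}^k\big(x_i-\tfrac12u_i\big)+\sum_{j=k+1}^pu_j^2-\zeta\Big).$$

Since $k\le n-1$, the Hessian in $x$ has smallest eigenvalue $1-\gamma\sqrt k=\frac12$. All derivatives are bounded in terms of $n$ and $p$. The degree is at most three, and it is two when $k=p$.

On the face $x_n=0$, the minimizer $x^\circ$ has $x_i^\circ=\max\{u_i,0\}$ for $i\le k$ and all other coordinates zero. Moreover,

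$$\partial_{x_n}\Phi(x^\circ;\pi)=\frac\gamma2\sum_{i=1}^k|u_i|+\sum_{j=k+1}^pu_j^2-\zeta.\tag{10}$$

Let $O_\omega$ be the set of actions where (10) is negative. The cost has three properties.

- Outside $O_\omega$, the point $x^\circ$ is the equilibrium, so $J(\pi)=0$.
- At $\pi=\omega$, the equilibrium is $(0,\dots,0,\zeta)$, so $J^\star\le-\zeta$.
- Strong convexity gives $0\ge\Phi(x^\star)-\Phi(x^\circ)\ge-\zeta x_n^\star+\frac14(x_n^\star)^2$. Hence $-4\zeta\le J\le0$ everywhere.

The set $O_\omega$ lies in the open box with $|u_i|<2\zeta/\gamma$ for $i\le k$ and $|u_j|<\sqrt\zeta$ for $j>k$. Each of the $k$ auxiliary variables thus narrows one direction from order $\sqrt\zeta$ to order $\zeta$. A rectangular grid supplies a set $\mathcal W$ of centers whose sets $O_\omega$ are disjoint, with

$$|\mathcal W|\ge\Big(\frac\gamma{4\zeta}\Big)^k\Big(\frac1{2\sqrt\zeta}\Big)^{p-k}=c_0\zeta^{-a}.$$

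Let $\mathbb P_\omega$ be the law of the leader's actions, observations and output in this game. Let $\mathbb P_0$ be the corresponding law for height zero, where all objectives vanish identically.

**Models (S) and (V).** Choose $\zeta=c_1T^{-1/a}$, with $c_1$ small enough that $|\mathcal W|\ge2(T+1)$. The $T$ actions and the output meet at most $T+1$ of the sets $O_\omega$. So some $O_\omega$ is avoided with $\mathbb P_0$-probability at least $1/2$. The laws $\mathbb P_0$ and $\mathbb P_\omega$ agree until this set is entered. Under $\mathbb P_\omega$, the output is therefore at least $\zeta$-suboptimal with probability at least $1/2$.

**Model (P).** Let $T_\omega$ count the rounds spent in $O_\omega$. By Markov's inequality over $\mathcal W$, some center satisfies both

$$\mathbb E_0[T_\omega]\le\frac{3T}{|\mathcal W|}\qquad\text{and}\qquad\mathbb P_0(\hat\pi\in O_\omega)\le\frac3{|\mathcal W|}.$$

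Bernoulli laws with logits $z$ and $z'$ have Kullback–Leibler divergence at most $(z-z')^2/8$. Each round enters at most two comparisons, so the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le4\zeta^2\,\mathbb E_0[T_\omega]$. By Pinsker's inequality,

$$\mathbb P_\omega(\hat\pi\in O_\omega)\le\frac3{|\mathcal W|}+\sqrt{\frac{6\zeta^2T}{|\mathcal W|}}.$$

This is at most $1/2$ for $\zeta=c_2T^{-1/(a+2)}$ with $c_2$ small enough.

### C.2 The unknown trade-off

It remains to prove the claim in model (V) when $a<2$. Take $\Phi=\frac12\|x\|^2-\pi_1x_n$, so that $x_n^\star=\pi_1$. Consider the two weight vectors $\theta^\star=(\pm T^{-1/2},0,\dots,0)$.

The objective maps are identical in the two instances, and each preference contributes at most $1/(2T)$ to the divergence. The total variation distance is therefore at most $1/2$. The optimal value of $\pi_1$ is $1$ in one instance and $0$ in the other. In at least one of them, $\hat\pi_1$ is at distance at least $1/2$ from its optimal value with probability at least $1/4$. The output is then at least $\frac12T^{-1/2}$-suboptimal, which completes the claim.

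### C.3 Inexact responses

Take $\Phi=\frac12\|x\|^2$ and $\theta^\star=(-1,0,\dots,0)$, and let the followers always return $(0,\dots,0,\eta)$. Every leader has regret $\eta T$. The maximum of this bound and $\Omega(T^{1-1/\chi})$ is at least half their sum, which completes the proof of Theorem 3.4. ∎
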